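# Orthogonality via Localization: A Sharp Threshold for Directed Source Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral exploration methods rely on Laplacian eigenvectors being real and orthogonal. Both properties can fail when transitions are one-way. Theophilou and Şimşek add sink weights to the diagonal of the Laplacian and hypothesize that these weights push its eigenvalues onto the real line. We find the exact threshold for this effect when the weights contain independent uniform noise of width $W$. Let $W_c$ be the larger root of $W=2e\ln(KW/2)$. For $W>W_c$, on every directed graph of out-degree at most $K$, we prove that the eigenvectors with real eigenvalues are exponentially localized and well conditioned on average, with constants independent of the size of the graph. We also bound the number of non-real eigenvalues in terms of short irreversible cycles. The threshold cannot be lowered: in a random deterministic environment with $K$ actions, the expected fraction of non-real eigenvalues tends to zero for $W>W_c$ and stays bounded away from zero for $W<W_c$. The value $W_c$ is Anderson's 1958 upper estimate of the localization threshold. To our knowledge, this is the first proof of an exact real-to-complex transition for a non-Hermitian Anderson model that is not one-dimensional.

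## 1 Introduction

Laplacian eigenvectors are a standard source of exploration options in reinforcement learning [1, 2]. On an undirected graph they are real and orthogonal, and orthogonality is the reason to expect different options to lead to different places. On a directed graph, eigenvalues can be complex and eigenvectors can be almost parallel.

*Novel Exploration via Orthogonality* (NEO), introduced by Theophilou and Şimşek [3], builds options on directed graphs from the *source Laplacian*, a random-walk Laplacian with sink weights added to its diagonal. In their experiments the smoothest eigenvalues were always real, and the eigenvectors they compared were nearly orthogonal. They hypothesize that the sinks are responsible for the real eigenvalues, and they prove a bound on imaginary parts. They name complex spectra and non-Euclidean inner products as a limitation shared by all asymmetric Laplacians.

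Perturbation theory cannot settle the matter for large environments. If $n$ weights lie in a range of width $W$, consecutive weights differ by about $W/n$, while the transition matrix has norm of order one. The same difficulty arises in physics, where such matrices are called non-Hermitian Anderson models [4]. The sharp rigorous results that we know of use transfer matrices and concern one-dimensional chains [5, 6].

We show that a constant amount of noise in the sink weights is enough, and we determine the constant. Above the threshold $W_c$, on every directed graph of bounded out-degree, each state belongs to the significant support of only a bounded number of real eigenvectors, in expectation. The fraction of non-real eigenvalues is exponentially small in the length of the shortest irreversible cycle. If that length is at least a sufficiently large multiple of $\log n$, the whole spectrum is real with high probability. Below $W_c$, a random environment has a positive expected fraction of non-real eigenvalues, although it has almost no short cycles.

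Two ideas drive the proofs. The first is an exact signed formula for the number of real eigenvalues, which lets us count the non-real ones without leaving the real axis. The second is a symmetry argument showing that, below the threshold, long cycles make the determinant exponentially larger than a real spectrum would allow.

## 2 Preliminaries

The state set is $[n]=\{1,\dots,n\}$. The transition matrix $P$ has nonnegative entries, row sums at most one, and at most $K\ge2$ nonzero entries in each row. Its *edges* are the pairs $(i,j)$ with $P_{ij}>0$. We write $d(x,y)$ for the length of a shortest directed path from $x$ to $y$. We assume nothing about connectivity or in-degrees. The main example is the random walk $P_{ij}=A_{ij}/\deg^+(i)$ of a directed graph with adjacency matrix $A$.

Suppose that a matrix has simple eigenvalues. For an eigenvalue $\lambda$ with right eigenvector $f$ and left eigenvector $g$, the *spectral projection* is $\Pi_\lambda=fg^\top/(g^\top f)$. These projections satisfy

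$$\sum_y\Pi_\lambda(y,y)=1\quad\text{for each }\lambda,\qquad \sum_\lambda\Pi_\lambda(y,y)=1\quad\text{for each }y. \tag{1}$$

The *condition number* of $\lambda$ is $\kappa_\lambda=\|\Pi_\lambda\|_2\ge1$. Its reciprocal is the sine of the angle between $f$ and the span of all other eigenvectors, so $\kappa_\lambda=1$ means exact orthogonality.

We use two standard results.

**Change of variables.** If $g$ is a nonconstant real rational function and $F\ge0$ is measurable, then $\int\sum_{z:\,g(z)=v}F(z)\,dv=\int F(z)|g'(z)|\,dz$.

**Speed of a branching random walk** (Hammersley, Kingman and Biggins; see [7]). Place independent copies of a real random variable $Y$ on the vertices of the infinite $K$-ary tree, and assume $\mathbb Ee^{sY}<\infty$ for some $s>0$. Let $M_h$ be the largest sum along a path of length $h$ from the root. Then, almost surely, $M_h/h\to\inf_{s>0}s^{-1}\ln(K\,\mathbb Ee^{sY})$.

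## 3 Randomized Source Laplacian

Fix arbitrary weights $\nu_i\in[0,\delta]$, such as scaled visitation counts. Let the sink weights $\zeta_i$ be independent, with $\zeta_i$ uniform on $[\nu_i,\nu_i+W]$. The source Laplacian is

$$L=I+\operatorname{diag}(\zeta)-P=\operatorname{diag}(v)-P,\qquad v_i=1+\zeta_i.$$

Let $\rho_i$ be the density of $v_i$. By Gershgorin's theorem, all real eigenvalues lie in $J=[0,W+\delta+2]$. We put $\beta=|J|/W$.

Almost surely all eigenvalues are simple, because the discriminant is a polynomial in $v$ that is nonzero when the $v_i$ are far apart. Likewise, for fixed $z$, every principal submatrix of $L-zI$ is almost surely invertible.

**The threshold.** For $0<s<1$, define

$$\theta(s)=\frac{(2/W)^s}{1-s},\qquad q(s)=K^{1-s}\theta(s).$$

Then $\mathbb E|v_i-c|^{-s}\le\theta(s)$ for every real $c$, with equality at the midpoint of the range of $v_i$.

If $KW/2\le e$, then $\inf_sq(s)=K$. Otherwise the infimum is attained at $s=1-1/\ln(KW/2)$ and equals $2e\ln(KW/2)/W$, which decreases in $W$. Let $W_c$ be the larger root of

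$$W=2e\ln(KW/2).$$

It follows that $\inf_sq(s)<1$ for $W>W_c$ and $\inf_sq(s)>1$ for $W<W_c$. For example, $W_c\approx14.56$ when $K=2$ and $W_c\approx20.07$ when $K=4$.

Except in Remark 3.1, this section assumes $W>W_c$. We fix the minimizing $s$ and write $\theta=\theta(s)$ and $q=q(s)<1$.

**Pinned vectors.** Fix a state $y$, and let $L^{(y)}$ be $L$ without row and column $y$. For real $z$ outside the spectrum of $L^{(y)}$, there are unique vectors $\psi_y,\phi_y$ with $\psi_y(y)=\phi_y(y)=1$, and a number $\Sigma_y(z)$, such that

$$(L-zI)\psi_y=(v_y-\Sigma_y)e_y,\qquad \phi_y^\top(L-zI)=(v_y-\Sigma_y)e_y^\top. \tag{2}$$

Here $e_y$ is the coordinate vector. The Schur complement formula gives

$$\Sigma_y(z)=z+P_{yy}+\sum_{i,j\ne y}P_{yi}\,(L^{(y)}-zI)^{-1}_{ij}\,P_{jy}.$$

None of $\psi_y,\phi_y,\Sigma_y$ depends on $v_y$. Differentiation gives

$$\Sigma_y'(z)=\sum_x\phi_y(x)\psi_y(x),\qquad \frac{\partial\Sigma_y}{\partial v_x}=-\phi_y(x)\psi_y(x)\quad(x\ne y). \tag{3}$$

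We first prove two lemmas, which adapt the fractional moment method [8, 9] and spectral averaging [10, 11] to asymmetric matrices. Theorem 3.3 then describes the real eigenvectors, and Theorem 3.4 counts the remaining ones.

**Lemma 3.1** (Path bound). Let $Q_{ij}=\theta P_{ij}^s$. For every real $z$ and all states $x,y$,

$$\mathbb E|\psi_y(x)|^s\le\sum_{\ell\ge0}Q^\ell(x,y),\qquad \mathbb E|\phi_y(x)|^s\le\sum_{\ell\ge0}Q^\ell(y,x).$$

The row sums of $Q^\ell$ are at most $q^\ell$, and $Q^\ell(x,y)=0$ for $\ell<d(x,y)$.

*Proof.* For $U\subseteq[n]\setminus\{y\}$, let $G_U$ be the inverse of the principal submatrix of $L-zI$ on $U$. Put $h_U(x)=\sum_{u\in U}G_U(x,u)P_{uy}$. For $x\ne y$ we have $\psi_y(x)=h_{[n]\setminus\{y\}}(x)$. Block inversion gives

$$h_U(x)=G_U(x,x)\Big[P_{xy}+\sum_{u\in U\setminus\{x\}}P_{xu}\,h_{U\setminus\{x\}}(u)\Big].$$

Here $G_U(x,x)=1/(v_x-c)$, and neither $c$ nor the bracket depends on $v_x$. Integrating over $v_x$ first, and using $|a+b|^s\le|a|^s+|b|^s$, we obtain

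$$\mathbb E|h_U(x)|^s\le Q_{xy}+\sum_{u\in U\setminus\{x\}}Q_{xu}\,\mathbb E|h_{U\setminus\{x\}}(u)|^s.$$

Induction on $|U|$ proves the first bound, and transposition proves the second. Finally, $\sum_jP_{ij}^s\le K^{1-s}$ by Hölder's inequality. $\square$

**Lemma 3.2** (Averaging over one sink). Let $F(z)\ge0$ be measurable, and allow it to depend on all weights except $v_y$. Then

$$\mathbb E\sum_{\lambda\text{ real}}|\Pi_\lambda(y,y)|\,F(\lambda)=\mathbb E\int_J\rho_y(\Sigma_y(z))F(z)\,dz\le\frac1W\int_J\mathbb EF(z)\,dz, \tag{4}$$

where terms with $\Pi_\lambda(y,y)=0$ are omitted. Moreover,

$$\mathbb E\sum_{\lambda\text{ real}}\Pi_\lambda(y,y)=\mathbb E\int_J\rho_y(\Sigma_y(z))\operatorname{sign}\Sigma_y'(z)\,dz. \tag{5}$$

*Proof.* Let $\chi$ be the characteristic polynomial of $L$. Cramer's rule gives $\Pi_\lambda(y,y)=\det(\lambda I-L^{(y)})/\chi'(\lambda)$. So $\Pi_\lambda(y,y)\ne0$ exactly when $\lambda$ is outside the spectrum of $L^{(y)}$.

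By (2), the real eigenvalues with this property are the solutions of $\Sigma_y(\lambda)=v_y$, and their eigenvectors are $\psi_y$ and $\phi_y$ evaluated at $\lambda$. By (3), $\Pi_\lambda(y,y)=1/\Sigma_y'(\lambda)$.

Now integrate over $v_y$ and change variables with $g=\Sigma_y$. If $\rho_y(\Sigma_y(z))>0$, then $z$ is an eigenvalue for an admissible choice of weights, so $z\in J$. This proves (4). Taking $F$ to be the indicators of $\Sigma_y'>0$ and of $\Sigma_y'<0$, and subtracting, proves (5). $\square$

**Theorem 3.3** (Localization and near orthogonality). Let $W>W_c$. For each real eigenvalue $\lambda$, let $f_\lambda$ be a right eigenvector with $\max_x|f_\lambda(x)|=1$. The sums over $\lambda$ below range over the real eigenvalues.

(a) *Bounded overlap.* For every state $x$,
$$\mathbb E\sum_\lambda|f_\lambda(x)|^s\le\frac{\beta}{1-q}.$$

(b) *Exponential decay.* There are centers $y_\lambda$ such that
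$$\mathbb E\sum_\lambda\ \sum_{x:\,f_\lambda(x)\ne0}q^{-d(x,y_\lambda)/2}|f_\lambda(x)|^s\le\frac{\beta n}{1-\sqrt q}.$$

(c) *Conditioning.*
$$\mathbb E\sum_\lambda\kappa_\lambda^{s/2}\le\frac{\beta n}{1-q}.$$

*Proof.* Fix a real $\lambda$ and write $p_y=|\Pi_\lambda(y,y)|$. By (1), $\sum_yp_y\ge1$. Whenever $p_y>0$, we have $f_\lambda=f_\lambda(y)\psi_y$, and hence $|f_\lambda(x)|\le|\psi_y(x)|$.

For (a), this gives $|f_\lambda(x)|^s\le\sum_yp_y|\psi_y(x)|^s$. Sum over $\lambda$, and apply (4) and Lemma 3.1. The result is at most $\beta\sum_y\sum_\ell Q^\ell(x,y)\le\beta/(1-q)$.

For (b), choose $y_\lambda$ to minimize the inner sum. That sum is then at most $\sum_yp_y\sum_xq^{-d(x,y)/2}|\psi_y(x)|^s$, where $x$ ranges over the states that can reach $y$. The same two lemmas bound the expected total by

$$\beta\sum_{x,y}\sum_\ell q^{-\ell/2}Q^\ell(x,y)\le\frac{\beta n}{1-\sqrt q}.$$

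For (c), note that $\kappa_\lambda=p_y\|\psi_y\|_2\|\phi_y\|_2$ whenever $p_y>0$. Also, $\sum_yp_y^{1-s/2}\ge(\sum_yp_y)^{1-s/2}\ge1$. Therefore

$$\kappa_\lambda^{s/2}\le\sum_yp_y\big(\|\psi_y\|_2\|\phi_y\|_2\big)^{s/2}\le\frac12\sum_yp_y\sum_x\big(|\psi_y(x)|^s+|\phi_y(x)|^s\big).$$

Apply (4) and Lemma 3.1 once more. $\square$

**Remark 3.1.** For every $W<W_c$, no bound of the form (a) holds independently of $n$. Take $\nu=0$ and the walk down a $K$-ary tree of depth $h+1$ with absorbing leaves. For each of the $K^h$ states $y$ at depth $h$, $\lambda=v_y$ is an eigenvalue. Its eigenvector is supported on the path from the root to $y$. It peaks at the root if all partial sums of the variables $Y_i=-\ln|K(v_i-\lambda)|$, read from the root, are nonnegative.

Given $\lambda$, a cyclic shift argument shows that this has probability at least $h^{-1}\Pr(Y_1+\dots+Y_h\ge0)$. By Cramér's theorem, this is $(\inf_{s\ge0}\mathbb Ee^{sY})^he^{o(h)}$. If $\lambda$ is within $\eta$ of $1+W/2$, then $K\,\mathbb Ee^{sY}\ge(1-2\eta/W)q(s)$, whose infimum exceeds one for small $\eta$. So the expected number of eigenvectors that peak at the root tends to infinity with $h$.

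We now turn to the non-real eigenvalues. Call a state $y$ *$r$-reversible* if there is a positive vector $\pi$, which may depend on $y$, such that

$$\pi_iP_{ij}=\pi_jP_{ji}\quad\text{for every edge }(i,j)\text{ with }d(y,i)<r\text{ and }d(j,y)<r.$$

Every state is 1-reversible. A state that lies on no cycle shorter than $2r$ is $r$-reversible. For a random walk, it is enough that no closed walk through $y$ shorter than $2r$ uses a one-way edge: take $\pi=\deg^+$.

**Theorem 3.4** (Number of non-real eigenvalues). Let $W>W_c$ and $\alpha=\min\{\frac14,\frac{\ln(1/q)}{16\ln K}\}$. For an integer $r\ge1$, let $n_r$ be the number of states that are not $r$-reversible. The number $N$ of non-real eigenvalues of $L$ satisfies

$$\mathbb EN\le2\beta\,n_r+\frac{15\beta}{1-q}\,n\,q^{\alpha r}.$$

*Proof.* By (1), $\mathbb EN=\sum_y\Delta_y$, where

$$\Delta_y=1-\mathbb E\sum_{\lambda\text{ real}}\Pi_\lambda(y,y).$$

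By (4), every state has $\Delta_y\le1+\beta\le2\beta$. This accounts for the first term. From now on $y$ is $r$-reversible, sums over $y$ range over such states, and we drop the subscript $y$ from $\Sigma,\psi,\phi,\rho$.

*Step 1: a reversible comparison.* Let $P^\circ$ keep the entries of $P$ with $\pi_iP_{ij}=\pi_jP_{ji}$, and set the others to zero. Mark the objects built from $P^\circ$ with a circle. The matrix $L^\circ$ is diagonally similar to a symmetric matrix, so its eigenvalues are real and $\phi^\circ(x)=\pi_x\psi^\circ(x)/\pi_y$. In particular $\phi^\circ(x)\psi^\circ(x)\ge0$, and $(\Sigma^\circ)'\ge1$.

By (1), for almost every admissible $v_y$, the sum of $1/(\Sigma^\circ)'(z)$ over the solutions of $\Sigma^\circ(z)=v_y$ equals one. Changing variables, we find that for every measurable subset $B$ of the range of $v_y$,

$$\operatorname{Leb}\{z:\Sigma^\circ(z)\in B\}=\operatorname{Leb}(B). \tag{6}$$

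Thus $\int_J\rho(\Sigma^\circ)\,dz=1$, and (5) yields

$$\Delta_y=\mathbb E\int_J\big[\rho(\Sigma^\circ)-\rho(\Sigma)\operatorname{sign}\Sigma'\big]\,dz.$$

Put $D=\Sigma-\Sigma^\circ$ and $\varepsilon=q^{r/2}$. Call $z$ *good* if $|D|\le\varepsilon$ and $\Sigma'>0$. At a good $z$, the integrand is positive only if $\Sigma^\circ$ lies in the range of $v_y$ and within $\varepsilon$ of an endpoint. By (6), these $z$ contribute at most $2\varepsilon/W$. At any other $z$, the integrand is at most $2/W$. Hence

$$\Delta_y\le\frac{2\varepsilon}W+\frac2W\int_J\Pr(z\text{ is not good})\,dz. \tag{7}$$

*Step 2: $D$ is small.* Fix $z$. Define the tails

$$\Phi_k=\sum_{x:\,d(y,x)\ge k}|\phi(x)|,\qquad \Psi_k=\sum_{x:\,d(x,y)\ge k}|\psi(x)|,$$

and define $\Psi_k^\circ$ from $\psi^\circ$ using the same distance $d$. Since $P^\circ\le P$ entrywise, Lemma 3.1 gives

$$\sum_y\mathbb E\Phi_k^s,\quad\sum_y\mathbb E\Psi_k^s,\quad\sum_y\mathbb E(\Psi_k^\circ)^s\quad\le\quad\frac{nq^k}{1-q}. \tag{8}$$

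Evaluating $\phi^\top(L^\circ-L)\psi^\circ$ with (2) shows that $D=\phi^\top(P-P^\circ)\psi^\circ$. Every nonzero entry $(i,j)$ of $P-P^\circ$ has $d(y,i)\ge r$ or $d(j,y)\ge r$. Therefore $|D|\le\Phi_r\Psi_0^\circ+\Phi_0\Psi_r^\circ$.

By (8) and the Cauchy–Schwarz inequality, $\sum_y\mathbb E|D|^{s/2}\le2nq^{r/2}/(1-q)$. Markov's inequality then gives

$$\sum_y\Pr(|D|>\varepsilon)\le\frac{2nq^{r/4}}{1-q}. \tag{9}$$

*Step 3: $\Sigma'$ is positive.* Let $\ell\ge0$ be the largest integer with $K^{2\ell}\le q^{-r/4}$. In the sum (3) for $\Sigma'$, the state $y$ contributes one. The states with $d(y,x)>\ell$ contribute at most $\Phi_{\ell+1}\Psi_0$ in absolute value. As in Step 2,

$$\sum_y\Pr\big(\Phi_{\ell+1}\Psi_0\ge\tfrac12\big)\le\frac{2nq^{(\ell+1)/2}}{1-q}\le\frac{2nq^{\alpha r}}{1-q}. \tag{10}$$

At most $M=2K^\ell$ states remain. For each of them, (3) and Step 1 give

$$\phi(x)\psi(x)=\phi^\circ(x)\psi^\circ(x)-\frac{\partial D}{\partial v_x}\ge-\Big|\frac{\partial D}{\partial v_x}\Big|.$$

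Each of $\Sigma$ and $\Sigma^\circ$ is a ratio of affine functions of $v_x$. So, as a function of $v_x$, $D$ is constant or takes each value at most twice. By change of variables, the set of $v_x$ with $|D|\le\varepsilon$ and $|\partial D/\partial v_x|>1/(2M)$ has measure at most $8M\varepsilon$. The probability that this occurs for some remaining $x$ is at most

$$8M^2\varepsilon/W\le3q^{r/4}, \tag{11}$$

where we used $W>14$.

Outside the events in (9), (10) and (11), we have $|D|\le\varepsilon$ and $\Sigma'>1-\frac12-\frac12=0$. Hence $\sum_y\Pr(z\text{ is not good})\le7nq^{\alpha r}/(1-q)$. Summing (7) over $y$ completes the proof. $\square$

**Remark 3.2.** Fix $K$ and $\delta$, take $r=1$, and let $W\to\infty$. On every graph, whatever its size, the expected fraction of non-real eigenvalues is $O((\ln W/W)^{1/4})$. Also $\beta/(1-q)\to1$ and $s\to1$. Theorem 3.3(c) then implies that all but a vanishing expected fraction of the eigenvalues have $\kappa_\lambda=1+o(1)$.

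## 4 The Transition in Random Environments

A *random deterministic environment* has $n$ states and $K$ actions. Each state–action pair leads to an independent, uniformly chosen state. Let $P$ be the transition matrix of the uniformly random policy, and take $\nu=0$. Expectations in this section are over both the environment and the weights.

**Theorem 4.1** (Sharp threshold). For every $K\ge2$ and every positive $W\ne W_c$, there is $c>0$ such that the following holds for all large $n$.

(a) If $W>W_c$, the expected number of non-real eigenvalues is at most $n^{1-c}$.

(b) If $W<W_c$, the expected number of eigenvalues with $|\Im\lambda|\ge c$ is at least $cn$.

For (b) we work at the center of the spectrum. Put $w=W/2$ and

$$H=L-(1+w)I=\operatorname{diag}(\xi)-P,$$

so that the $\xi_i$ are uniform on $[-w,w]$. For $U\subset[n]$ and $y\notin U$, let $\psi_y^U$ be the vector that equals $e_y$ outside $U$ and satisfies $(H\psi_y^U)(x)=0$ for all $x\in U$. It depends only on the rows of $H$ indexed by $U$.

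Let $H_j$ be the principal submatrix on $[j]$. The Schur complement formula gives

$$\frac{\det H_{j+1}}{\det H_j}=\xi_{j+1}-\sigma_j,\qquad\sigma_j=(P\psi_{j+1}^{[j]})(j+1). \tag{12}$$

The rows are independent and the model is invariant under relabeling. Consequently, $(P\psi_y^U)(u)$ has the same law as $\sigma_{|U|}$ for all $u,y\notin U$.

The quantity $\sigma_j$ collects the effect of the cycles through state $j+1$. With high probability all of these cycles are long. The next lemma shows that their effect nevertheless remains of order one.

**Lemma 4.2** (Persistence of long cycles). Let $W<W_c$. There are $\varepsilon,c_0>0$ such that, for all large $n$ and all $j$ with $(1-2\varepsilon)n\le j\le(1-\varepsilon)n$, we have $\Pr(|\sigma_j|>c_0)\ge c_0$.

*Proof.* We compare the values of one vector at states 1 and 2. They have the same distribution. If $\sigma_j$ were small, however, the tree of descendants of state 1 would amplify its value, making it the larger of the two too often.

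*Step 1: constants.* Let $\gamma=1/480$. On the $K$-ary tree with independent weights $\xi_v$, define

$$a_u=\prod_{v\text{ a strict ancestor of }u}\frac1{K\xi_v}.$$

For $Y=-\ln|K\xi|$, we have $K\,\mathbb Ee^{sY}=q(s)$ when $s<1$, and this moment is infinite when $s\ge1$. Since $\inf_sq(s)>1$, the branching random walk has positive speed. So the largest $|a_u|$ at depth $h$ tends to infinity almost surely.

Descending $k$ further levels multiplies $|a_u|$ by at least $(Kw)^{-k}$ and gives $K^k$ descendants. We can therefore fix $h$ so that, with probability at least $1-\gamma$, at least $1/\gamma$ vertices at depth $h$ have $|a_u|\ge4/\gamma^2$.

Let $t$ be one more than the number of vertices of depth at most $h$, and let $\varepsilon=\gamma/(4t)$. Given $j$, put $m=j+t<n$ and $\psi=\psi_n^{[m]}$. Define the event

$$\mathcal A=\{\psi(2)\ne0\ \text{ and }\ |\psi(1)|\le|\psi(2)|\}.$$

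*Step 2: $\Pr(\mathcal A)\ge1/40$.* States 1 and 2 are exchangeable, so $\Pr(\mathcal A)\ge\frac12\Pr(\psi(2)\ne0)$.

Suppose that state 2 reaches state $n$ through $[m]$. Then $\psi(2)$ is a rational function of $\xi$ that is not identically zero, since the Neumann series shows that it is positive when all $\xi_i$ equal a large number. So $\psi(2)\ne0$ almost surely.

To bound the probability of such a path, explore forward from state 2. Reveal the outcomes of actions one at a time, only at states in $[m]$. Stop after $\lfloor n/10\rfloor$ actions, or earlier if none remain. Each action finds a new state of $[m]$ with conditional probability at least $0.8$. A branching process with $\operatorname{Bin}(2,0.8)$ offspring survives with probability $15/16$, so the exploration reveals all $\lfloor n/10\rfloor$ actions with at least this probability.

Each revealed action leads to state $n$ with conditional probability $1/n$. If $p$ is the probability that some revealed action does so, then

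$$p\ge\frac{\lfloor n/10\rfloor}{n}\Big(\frac{15}{16}-p\Big).$$

Thus $p\ge1/20$ for large $n$.

*Step 3: a finite linear system.* Start afresh, and reveal only the actions that determine the descendants of state 1 down to depth $h$. With probability at least $1-\gamma$, these states form a full $K$-ary tree inside $[m]\setminus\{2\}$. Condition on such a tree.

Let $T$ consist of its vertices together with state 2. Let $B\subset T$ consist of its leaves together with state 2. Put $U=[m]\setminus T$, so that $|U|=j$. The actions at states in $U\cup B$ are still unrevealed, as are all the weights.

By linearity, $\psi=\psi_n^U+\sum_{v\in T}\psi(v)\psi_v^U$. For $u\in B$ and $v\in T$, define

$$b_u=(P\psi_n^U)(u),\qquad X_{uv}=(P\psi_v^U)(u).$$

Set $b_u=X_{uv}=0$ for $u\in T\setminus B$. The equations $(H\psi)(u)=0$ for $u\in T$ become

$$(R-X)\,\psi|_T=b.$$

Here $R$ has diagonal entries $\xi_u$, entries $-1/K$ on the tree edges, and zeros elsewhere. Each $X_{uv}$ with $u\in B$ has the law of $\sigma_j$. Given the rows in $U$, the variables $(b_u)_{u\in B}$ are independent and identically distributed, and they are independent of the weights in $T$.

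The solution $\psi^0=R^{-1}b$ of the system without $X$ satisfies

$$\psi^0(1)=\sum_{u\text{ leaf}}\frac{a_ub_u}{\xi_u},\qquad\psi^0(2)=\frac{b_2}{\xi_2}.$$

*Step 4: amplification.* With probability at least $1-5\gamma$, all of the following hold.

1. At least $1/\gamma$ leaves have $|a_u|\ge4/\gamma^2$. This is the choice of $h$.
2. One of those leaves has $|b_u|\ge|b_2|$. Given item 1, this fails with probability at most $\gamma$, by exchangeability.
3. $|\psi^0(1)|\ge(\gamma/w)\max_{u\text{ leaf}}|a_ub_u|$. The maximizing leaf $u$ does not depend on the leaf weights, and $1/\xi_u$ has density at most $w/2$. So this fails with probability at most $\gamma$.
4. $|\xi_2|\ge\gamma w$.
5. $\|R^{-1}\|_\infty\le C_1$, for a sufficiently large constant $C_1=C_1(K,w,h)$.

Items 1–4 give $|\psi^0(1)|\ge4|\psi^0(2)|$. Every leaf has $|a_u|\ge(Kw)^{-h}$, so items 2 and 3 also give $|\psi^0(1)|\ge c_1\|b\|_\infty$, where $c_1=(\gamma/w)(Kw)^{-h}$.

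Choose $c_2>0$ with $C_1tc_2\le\frac12$ and $2C_1^2tc_2\le c_1/4$. If all $|X_{uv}|\le c_2$, the Neumann series gives

$$\big\|\psi|_T-\psi^0\big\|_\infty\le\tfrac14c_1\|b\|_\infty\le\tfrac14|\psi^0(1)|.$$

If $b=0$, then $\psi(2)=0$. Otherwise,

$$|\psi(1)|\ge\tfrac34|\psi^0(1)|>\tfrac12|\psi^0(1)|\ge|\psi(2)|.$$

In both cases $\mathcal A$ fails. Together with Step 2, this shows

$$\tfrac1{40}\le\Pr(\mathcal A)\le6\gamma+t^2\Pr(|\sigma_j|>c_2).$$

Since $6\gamma=1/80$, the lemma holds with $c_0=\min\{c_2,1/(80t^2)\}$. $\square$

*Proof of Theorem 4.1.* (a) A given state lies on a cycle of length $\ell$ with probability at most $K^\ell/n$. Hence $\mathbb En_r\le K^{2r}$. Apply Theorem 3.4, conditionally on the environment, with $r=\lfloor\frac14\log_Kn\rfloor$.

(b) For real $\sigma$, let $g(\sigma)=\mathbb E\ln|\xi-\sigma|-\mathbb E\ln|\xi|$. This function is even and vanishes at zero. It is strictly increasing in $|\sigma|$, because

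$$g'(\sigma)=\frac1{2w}\ln\Big|\frac{w+\sigma}{w-\sigma}\Big|>0\qquad(\sigma>0,\ \sigma\ne w).$$

In (12), $\xi_{j+1}$ is independent of $\sigma_j$. Lemma 4.2 therefore gives a constant $c_3>0$ such that, for large $n$,

$$\frac1n\mathbb E\ln|\det H|=\mathbb E\ln|\xi|+\frac1n\sum_{j=0}^{n-1}\mathbb Eg(\sigma_j)\ge\mathbb E\ln|\xi|+c_3. \tag{13}$$

Let $\mu_n$ be the expected empirical distribution of the eigenvalues of $H$. It is supported in the disk of radius $w+1$. If (b) fails for every $c$, then a subsequence of $\mu_n$ converges weakly to a measure $\mu$ supported on the real line.

For fixed $k$, we have $H^k(y,y)=\xi_y^k$ unless $y$ lies on a cycle of length at most $k$. That event has probability $O(1/n)$, and always $|H^k(y,y)|\le(w+1)^k$. Hence $\int z^k\,d\mu=\mathbb E\xi^k$ for all $k$. A compactly supported measure on the real line is determined by its moments, so $\mu$ is the law of $\xi$.

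The function $\ln|z|$ is upper semicontinuous and bounded above on the disk. Along the subsequence, therefore,

$$\limsup\frac1n\mathbb E\ln|\det H|=\limsup\int\ln|z|\,d\mu_n\le\int\ln|z|\,d\mu=\mathbb E\ln|\xi|.$$

This contradicts (13). $\square$

## 5 Consequences for NEO

Our results apply to NEO after one change: add an independent uniform variable on $[0,W]$ to each scaled visitation count. The novelty path guarantee of [3, Theorem 3.3] allows arbitrary nonnegative weights, so it is retained. NEO builds options only from real eigenvalues, and these are exactly the eigenvalues covered by Theorem 3.3.

NEO ascends the magnitudes $|f_\lambda|$. Orthogonal vectors can have identical magnitudes, so orthogonality alone does not separate the regions that they emphasize. Theorem 3.3(a) controls the magnitudes directly. At any state, the expected number of real eigenvectors that reach a fraction $\eta$ of their peak is at most $\beta\eta^{-s}/(1-q)$.

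When one-way transitions lie only on long cycles, we obtain a statement about every eigenvector at once.

**Corollary 5.1** (Real spectrum). For $K\ge2$, $W>W_c$ and $\delta\ge0$, there is a constant $C$ with the following property. Let $P$ be the random walk on a graph with $n\ge2$ states and out-degree at most $K$. Suppose that every cycle containing a one-way edge has length at least $C\ln n$. Then, with probability at least $1-3/n$:

1. All eigenvalues of $L$ are real and simple.
2. Every eigenvector satisfies $|f_\lambda(x)|\le Cn^2q^{d(x,y_\lambda)/2}$ for all $x$.
3. $L$ is self-adjoint for an inner product whose norm is within a factor $n^C$ of the Euclidean norm.

*Proof.* For large enough $C$, Theorem 3.4 applies with $n_r=0$ and gives $\mathbb EN\le1/n$. Markov's inequality in Theorem 3.3(b), together with $|f_\lambda|\le|f_\lambda|^s$, gives item 2 with probability at least $1-1/n$.

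Similarly, Theorem 3.3(c) gives $\max_\lambda\kappa_\lambda=O(n^{4/s})$ with probability at least $1-1/n$. Let $F$ have the unit eigenvectors as its columns. The rows of $F^{-1}$ have norms $\kappa_\lambda$, so $\|F\|_2\le\sqrt n$ and $\|F^{-1}\|_2\le\sqrt n\max_\lambda\kappa_\lambda$. The inner product $\langle F^{-1}u,F^{-1}v\rangle$ satisfies item 3. $\square$

Mazes with a one-way edge between distant states, and grids that wrap around in one direction, have the structure required by the corollary. The same proof covers walks with a constant drift on large tori of any fixed dimension, since detailed balance holds on every box that does not wrap around.

## 6 Related Work

The source Laplacian and the hypothesis studied here are due to Theophilou and Şimşek [3], who build on Steinerberger's spectral paths [12]. Their Theorem 7.5 bounds imaginary parts for weights that take two values. It does not show that any eigenvalue is real.

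For symmetric matrices, the equation for $W_c$ goes back to Anderson [13]. It reappears as an upper-limit approximation in the work of Abou-Chacra, Thouless and Anderson [14], and on undirected trees of large degree it overestimates the true threshold [15]. Schenker [9] proved that Anderson's condition suffices for localization, using the method of Aizenman and Molchanov [8]. Lemma 3.1 is that argument without symmetry. Formula (4) and its use in Theorem 3.3 follow the spectral averaging of Simon and Wolff [10] and Aizenman [11], and (6) is Boole's identity. The idea that rare amplifying paths determine the threshold appears in the resonant delocalization theory of Aizenman and Warzel [16]. Aggarwal and Lopatto [17] establish a mobility edge on undirected trees of large degree.

Hatano and Nelson [4] introduced the non-Hermitian model. In one dimension, Goldsheid and Khoruzhenko [5] located the complex spectrum, and Goldsheid and Sodin [6] proved reality in the localized region. One-way chains are treated in [18, 19]. Sparse directed graphs have been studied with the nonrigorous cavity method [20]. A criterion based on second moments cannot detect $W_c$, because $\mathbb E|v_i-z|^{-2}$ diverges on the range of $v_i$ for every $W$. Rigorous work on sparse directed graphs without diagonal noise includes limiting spectral laws [21] and eigenvector delocalization [22]. Bounds on condition numbers are also known when every matrix entry is perturbed [23], but such perturbations do not preserve the transition graph.

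## 7 Conclusion and Future Work

Random sink weights of constant width localize the real eigenvectors of a directed Laplacian and control their angles, at any size of environment. When short irreversible cycles are rare, they also make almost all eigenvalues real. For out-degree $K$, the exact threshold for these guarantees is the larger root of $W=2e\ln(KW/2)$.

Several questions remain. Theorem 4.1(b) is a statement in expectation. It identifies neither the limiting fraction of non-real eigenvalues nor the shape of their eigenvectors, and we have not treated $W=W_c$. Our results concern the spectrum and do not bound the time NEO needs to explore. Finally, $W_c$ is far above the weight range $\delta=0.5$ used in [3], so the theorems do not account for those particular experiments. It would be useful to know on which graphs much weaker noise suffices for the few smoothest eigenvectors.
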